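# Steerable Waves: Factoring Large Equivariant Kernels into Small Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every SE(3)-equivariant convolution of radius $n$ is exactly a stack of $N$ steerable convolutions of radius 1, for every integer $N\ge n$, with a number of hidden fields bounded independently of $n$ and $N$. The layers are time slices of an energy-conserving wave equation. The product of their operator norms exceeds the norm of the convolution by a factor $1+O(n^2/N^2)$. For scalar and vector fields the factor is exactly 1, already at the minimal depth. Once fields of order two are added, the rate $n^2/N^2$ is optimal up to depths of order $n^2$, even among nonlinear networks of unlimited width with arbitrary kernels. Preserving the norm can then require quadratic rather than linear depth.

## 1 Introduction

Convolutional networks obtain large receptive fields by stacking small kernels. For unconstrained kernels this has a price. On a voxel grid, $N$ layers of size $3\times3\times3$ and width $w$ have at most $27w^2N$ parameters, while a scalar kernel of side $2n+1$ has $(2n+1)^3$. Reproducing all such kernels at depth $O(n)$ therefore requires a width that grows with $n$.

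Weiler, Geiger, Welling, Boomsma and Cohen [1] identified the equivariant linear maps between fields on $\mathbb R^3$ with steerable kernels, and solved for a basis of these kernels. Their theorem allows kernels of any size, but their networks use small ones. In this paper we ask what it costs to build a large steerable kernel from small steerable kernels. We measure depth, width, and the product of the operator norms of the layers. The last quantity is the standard Lipschitz certificate of a network.

For a kernel $\kappa$ of radius $n$, the minimal depth and a bounded width turn out to be attainable together. More precisely, at every depth $N\ge n$ we construct a factorization of bounded width with
$$\prod_{i=1}^N\|\kappa_i\|\le\Big(1+C\,\frac{n^2}{N^2}\Big)\|\kappa\|$$
(Theorem 9). The constant depends only on the highest field order, and it is zero for scalars and vectors.

We then prove a matching lower bound for $n\le N\le cn^2$ (Theorem 13). It is attained by an explicit low-pass filter acting on one vector field and one field of order two, a combination present in the Tetris, SHREC17 and CATH networks of [1].

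## 2 Related Work

Zhou [2] factors one-dimensional filters through the roots of a polynomial. He, Li and Xu [3] decompose two-dimensional kernels into $3\times3$ kernels, with a number of channels that grows with the kernel size. In three dimensions, a smooth compactly supported function need not even be a convolution of two such functions [4]. Factorizations that minimize a product of norms are studied in operator theory [5].

The closest results are one-dimensional: Potapov's multiplicative integrals [6] and the lattice factorization of paraunitary filter banks [7]. Lemma 3 below is a version of them. They underlie parameterizations of orthogonal convolutions that are complete for one-dimensional and for separable kernels [8, 9]. Steerable kernels are in general not separable. They do reduce to functions of one variable, as in Rudin's treatment of radial functions [10], but the one-dimensional factors usually correspond to nonlocal operators on $\mathbb R^3$. Our main task is to restore locality and to determine its cost.

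Wave propagation is a classical way to localize functions of the Laplacian [11]. Networks modeled on hyperbolic equations appear in [12], and steerable differential operators in [13]. From quantum algorithms we borrow linear combinations of unitaries [14] and oblivious amplitude amplification [15]. General singular value amplification [16] reaches gain $1-\varepsilon$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ repetitions. Using steerability, we obtain the optimal depth overhead $\varepsilon^{-1/2}$.

The lower bound starts from a nonnegative biquadratic form that is not a sum of squares, a phenomenon found by Terpstra [17]. Obstructions of this kind have been applied to the extension of positive definite functions [18], to Gårding inequalities for systems [19], to tight frames [20], and to degree bounds for positivity certificates [21]. We need an isotropic form, and we follow its effect through a deep nonlinear network. Lemma 12 uses the kernel method of [22, 23].

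## 3 Kernels as symbols and waves

### 3.1 Radius, Norm and Steerability

A *type* $(V,\rho)$ is a finite direct sum of the irreducible representations $D^l$ of SO(3). We use complex coefficients until Sec. 4.5. Throughout, $V_1$ and $V_2$ are the input and output types, $L\ge1$ bounds their orders, and $d=\dim V_1+\dim V_2$. Constants $C_L$ depend only on $L$ and may change from line to line.

A kernel of *radius* $r$ is a matrix of distributions supported in $|x|\le r$ whose *symbol*
$$K(\xi)=\int\kappa(x)e^{i\xi\cdot x}dx$$
is bounded. Distributions are allowed so that the identity map is included. The norm of the cross-correlation $f\mapsto\kappa\star f$ on $L^2$ is $\|\kappa\|=\|K\|=\sup_\xi\|K(\xi)\|$. Composition multiplies symbols and adds radii.

By the Paley–Wiener–Schwartz theorem, a bounded function is a symbol of radius $r$ exactly when it has an entire extension bounded by $C(1+|\zeta|)^Me^{r|\operatorname{Im}\zeta|}$. By Phragmén–Lindelöf, one can then take $C=\|K\|$ and $M=0$. We use the same terms in one variable, where the symbols of radius $r$ are the entire functions of exponential type at most $r$ that are bounded on $\mathbb R$.

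A symbol is *steerable* if $K(g\xi)=\rho_2(g)K(\xi)\rho_1(g)^{-1}$ for all rotations $g$. Its profile $a(k)=K(ke_3)$ is then *axial*, meaning that
$$a(\pm k)=\rho_2(g)a(k)\rho_1(g)^{-1}\quad\text{whenever } ge_3=\pm e_3 .$$
Conversely, every axial $a$ defines a steerable function on $\mathbb R^3\setminus\{0\}$ by $\tilde a(k\,ge_3)=\rho_2(g)a(k)\rho_1(g)^{-1}$. By [1, Sec. 4.2], the block of $\tilde a$ from all fields of order $l$ to all fields of order $j$ is
$$\tilde a^{jl}(k\omega)=\sum_{J=|j-l|}^{j+l}a^{jlJ}(k)\otimes Y^{jlJ}(\omega),\qquad\omega\in S^2.\tag{1}$$
Here $a^{jlJ}$ acts between the multiplicity spaces, and $Y^{jlJ}$ is a fixed steerable matrix of homogeneous harmonic polynomials of degree $J$.

**Lemma 1.** *Let $a$ be an axial symbol of radius $r$. Each $a^{jlJ}$ has radius $r$, parity $(-1)^J$ and norm at most $C_L\|a\|$. The function $\tilde a$ extends to a symbol of radius $r$ if and only if $a^{jlJ}(k)=O(k^J)$ at $k=0$ for all $j,l,J$.*

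*Proof.* For fixed $j,l$ the matrices $Y^{jlJ}(e_3)$ are linearly independent. So $a^{jlJ}$ is a fixed linear combination of submatrices of $a$, which gives its radius and norm. Replacing $(k,\omega)$ by $(-k,-\omega)$ gives the parity.

If $\tilde a$ is smooth at the origin, its Taylor terms of degree below $J$ are orthogonal on $S^2$ to the harmonics of degree $J$. Hence $a^{jlJ}=O(k^J)$.

Conversely, this condition and the parity give $a^{jlJ}(k)=k^Jb(k^2)$, with $b$ entire and $\|b(k^2)\|\le Ce^{r|\operatorname{Im}k|}$. The corresponding term of (1) is $b(\xi\cdot\xi)\otimes Y^{jlJ}(\xi)$. It has radius $r$ because $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ on $\mathbb C^3$. ∎

### 3.2 Steerable Waves

Let $H(s,\xi)=\sum_jH_j(s)\xi_j$ act on a type $W$. Assume that it is Hermitian, steerable, measurable in $s$, and satisfies $\|H(s,\xi)\|\le|\xi|$. A *wave of duration $t$* is the value at $s=t$ of the solution of
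$$\partial_sU=iH(s,\xi)U,\qquad U|_{s=0}=I.\tag{2}$$
In space this is the system $\partial_sf=\sum_jH_j(s)\partial_jf$. Its right-hand side uses only the terms $J=1$ of (1), which are the gradient, curl and divergence on fields of arbitrary order.

A wave is steerable and unitary. Grönwall's inequality gives $\|U(\zeta)\|\le e^{t|\operatorname{Im}\zeta|}$, so it has radius $t$. Cutting the time interval factors it into waves of any smaller radii.

Let $\mathcal W(t)$ be the set of symbols $E_2^*UE_1$, where $U$ is a wave of duration $t$ and $E_i:V_i\to W$ are constant intertwiners of norm at most 1. We call $\dim W$ the *width* of this realization. We can make the $E_i$ isometric by adding $V_1\oplus V_2$ to $W$, with zero generator, and using
$$\big(E_1,\ (I-E_1^*E_1)^{1/2},\ 0\big),\qquad\big(E_2,\ 0,\ (I-E_2^*E_2)^{1/2}\big).$$

**Lemma 2.** *The sets $\mathcal W(t)$ increase with $t$. They are closed under adjoints, convex combinations, and tensor products with the identity of a type. If $K\in\mathcal W(t)$ and $K'\in\mathcal W(t')$, then $K'K\in\mathcal W(t+t')$, and $K(r\,\cdot)\in\mathcal W(rt)$ for $r>0$. Widths add in products and convex combinations, and multiply in tensor products.*

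*Proof.* To increase $t$, continue with $H=0$. The adjoint of a wave has generator $-H(t-s,\xi)$. Tensor products use $H\otimes I$, and dilations rescale time. For a convex combination with weights $p_\alpha$, take the direct sum of the waves and the intertwiners $(\sqrt{p_\alpha}E_{i,\alpha})_\alpha$.

Conjugating a wave by a constant unitary intertwiner gives a wave. So any product of waves and such constants is a constant times a wave, and the durations add. In $K'K$, the middle factor $B=E_1'E_2^*$ is a block of the unitary intertwiner
$$O=\begin{pmatrix}(I-B^*B)^{1/2}&-B^*\\B&(I-BB^*)^{1/2}\end{pmatrix}$$
of $W\oplus W'$. Thus $K'K$ is realized by $(I\oplus U')\,O\,(U\oplus I)$. ∎

## 4 Factoring Steerable Kernels

Our plan is as follows. We first realize the profile of a kernel by a wave in one dimension (Sec. 4.1). For scalars and vectors, this wave extends to a local wave in space (Sec. 4.2). For higher orders it need not, and we give a different construction that loses a constant factor in norm (Sec. 4.3). Sec. 4.4 combines the two constructions to remove almost all of this loss, and Sec. 4.5 converts waves into layers.

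### 4.1 Waves in One Dimension

We use the matrix Fejér–Riesz theorem [24]: a positive semidefinite matrix trigonometric polynomial of degree $m$ equals $b(z)^*b(z)$ on $|z|=1$, for a square matrix polynomial $b$ of degree at most $m$.

**Lemma 3.** *Let $a$ be a $d_2\times d_1$ symbol in one variable, of radius $t$ and norm at most 1. There are isometries $E_i:\mathbb C^{d_i}\to\mathbb C^{d_1+d_2}$ and a measurable Hermitian $h(s)$ with $\|h(s)\|\le1$ such that $a(k)=E_2^*u(t,k)E_1$, where*
$$\partial_su=ik\,h(s)u,\qquad u(0,k)=I.\tag{3}$$

*Proof.* Rescale so that $t=1$. For an integer $M\ge1$, set
$$\varphi_M(k)=\Big(\frac{\sin(k/2M)}{k/2M}\Big)^2,\qquad a_M(k)=\sum_{j\in\mathbb Z}(\varphi_Ma)(k+2\pi Mj).$$
The weights $\varphi_M(k+2\pi Mj)$ sum to 1. Hence $\|a_M\|\le1$ and $a_M\to a$ pointwise. The Fourier transform of $\varphi_Ma$ is continuous and vanishes outside $(-1-1/M,1+1/M)$. So $z^Ma_M$ is a polynomial of degree at most $2M$ in $z=e^{ik/M}$.

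Applying the Fejér–Riesz theorem to $I-a_M^*a_M$, we append $d_1$ rows to $z^Ma_M$. This gives a polynomial $c=\sum_{j=0}^mc_jz^j$, with $m=2M$, that is isometric on the unit circle. In particular $c_0^*c_m=0$. If $\Pi$ projects onto the range of $c_m$, then $(I-\Pi+z^{-1}\Pi)c$ is an isometric polynomial of degree at most $m-1$. Repeating this step yields
$$z^{-M}c=\prod_{j=1}^{2M}\exp\Big(\frac{ik}{2M}(2\Pi_j-I)\Big)\,E_1$$
with a constant isometry $E_1$. This proves the lemma for $a_M$, with a piecewise constant generator $h_M$.

Along a subsequence, the isometries converge and $h_M\to h$ in the weak-$*$ topology of $L^\infty$. For fixed $k$, the solutions $u_M(\cdot,k)$ are uniformly Lipschitz. Any uniform limit of them solves the integral form of (3), whose solution is unique. So $u_M(1,k)\to u(1,k)$. ∎

### 4.2 Scalar and Vector Fields

**Lemma 4.** *Let $K$ be steerable, of radius $n$ and norm at most 1. There is a realization $K(ke_3)=E_2^*u(n,k)E_1$ as in (3), with $\|h(s)\|\le1$, on a type $W$ with orders at most $L$ and $\dim W\le5d$. It can be chosen so that $k\mapsto kh(s)$ is axial and the $E_i$ are isometric SO(3)-intertwiners.*

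*Proof.* Let $G$ be the group of rotations with $ge_3=\pm e_3$, and let $\tau\in G$ be the half-turn about $e_1$. Apply Lemma 3 separately on each weight space of the rotations about $e_3$. This gives a realization on $V=V_1\oplus V_2$ that commutes with these rotations.

Let the rotations about $e_3$ act diagonally on $V\oplus V$, and let $\tau(x,y)=(\tau y,\tau x)$. Replace $h$ and $E_i$ by
$$h\oplus(-\tau h\tau^{-1}),\qquad 2^{-1/2}\,(E_i,\ \tau E_i\tau^{-1}).$$
The realized function is $\frac12\big(K(ke_3)+\tau K(-ke_3)\tau^{-1}\big)=K(ke_3)$. The new $E_i$ intertwine $G$, and the new $h$ anticommutes with $\tau$.

As a representation of $G$, the doubled space is $V\oplus(V\otimes\mathrm{sgn})$. The representation $D^l\otimes\mathrm{sgn}$ differs from $D^l$ only in the sign of $\tau$ on the line of weight zero. It therefore embeds in $D^l\oplus D^0$ or in $D^l\oplus D^1$. So the doubled space embeds in a type $W\supseteq V$ of the stated size. We extend $h$ by zero.

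Since $u(n,0)=I$, the $G$-intertwiner $E=(E_1\ E_2):V\to W$ satisfies
$$E^*E=\begin{pmatrix}I&K(0)^*\\K(0)&I\end{pmatrix}.$$
This matrix commutes with SO(3). Hence $E'=(E^*E)^{1/2}:V\to V\subseteq W$ is an SO(3)-intertwiner with the same Gram matrix as $E$. The map $Ev\mapsto E'v$ is a $G$-equivariant isometry between the two ranges. Their orthogonal complements have the same character, so it extends to a $G$-equivariant unitary $O$ of $W$. Replacing $E$ by $OE$ and $h$ by $OhO^*$ finishes the proof. ∎

Write $\hat\xi=\xi/|\xi|$. The steerable extension of $kh(s)$ is $|\xi|\,\tilde h(s,\hat\xi)$, where $\tilde h(s,ge_3)=\rho(g)h(s)\rho(g)^{-1}$. The function $\tilde h(s,\cdot)$ is odd, and by (1) it contains only harmonics of degree at most $2L$.

**Theorem 5.** *If $L=1$, every steerable symbol of radius $n$ and norm at most 1 lies in $\mathcal W(n)$, with width at most $5d$ and only scalar and vector hidden fields.*

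*Proof.* The only odd degree $J\le2$ is $J=1$. So $|\xi|\tilde h(s,\hat\xi)$ is linear in $\xi$, and it is a generator as in (2). ∎

For $L\ge2$, harmonics of degree $3,5,\dots$ can appear, and they make this generator nonlocal.

### 4.3 Fields of Higher Order

We reach higher orders by adding one vector index at a time. On the type $S=D^0\oplus D^1$, with scalar basis vector $e_0$, consider the generator of sound waves
$$\mathcal D(\xi)=\begin{pmatrix}0&\xi^T\\\xi&0\end{pmatrix}.$$
For a symbol $a$ in one variable,
$$a(\mathcal D(\xi))e_0=\big(a_{\rm even}(|\xi|),\ a_{\rm odd}(|\xi|)\otimes\hat\xi\,\big).\tag{4}$$
If $a$ has radius $t$ and norm at most 1, then (4) lies in $\mathcal W(t)$. To see this, take $h$ from Lemma 3 and use the generator $h(s)\otimes\mathcal D(\xi)$.

**Lemma 6.** *Let $a$ be a $d_2\times d_1$ symbol in one variable, of radius $t$, norm at most 1 and parity $(-1)^J$, with $a(k)=O(k^J)$. Then*
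$$a(|\xi|)\otimes\hat\xi^{\otimes J}\in C_J\,\mathcal W(t),$$
*with width at most $C_J(d_1+d_2)$ and hidden orders at most $\max(J,1)$.*

*Proof.* The case $J=0$ follows from (4). Let $J\ge1$ and rescale so that $t=1$. All bounds below depend only on $J$.

We first remove the outer part of the support. The function $b=a/k^J$ is even, has radius 1, and satisfies $\|b(k)\|\le C(1+|k|)^{-J}$. Multiply its kernel by a fixed smooth function that is supported in $(0,2)$ and equals 1 near $[\frac12,1]$. The resulting symbol $b_+$ is the convolution of $b$ with a Schwartz function, so it obeys a bound of the same form.

Put $a_\pm(k)=k^Jb_+(\pm k)$. These symbols are bounded, and their kernels are supported in $[0,1]$ and $[-1,0]$ respectively. The difference $a-a_+-a_-$ has radius $\frac12$. Define
$$a_1=2i\big(e^{-ik/4}a_+-e^{ik/4}a_-\big),\qquad c=a-\sin(k/4)\,a_1 .$$
Expanding the sine gives
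$$c=(a-a_+-a_-)+e^{-ik/2}a_++e^{ik/2}a_- .$$
Thus $c$ has radius $\frac12$, bounded norm and parity $(-1)^J$, and $c=O(k^J)$.

Next, let $q(k)=\frac2\pi\int_0^{k/8}\frac{\sin x}{x}dx$. This is an odd symbol of radius $\frac18$, and $1-q^2=O(1/|k|)$ at infinity. We have
$$a=\sin(k/4)\cdot a_1\;+\;q\cdot(qc)\;+\;k(1-q^2)\cdot(c/k).$$
Write this as $\sum_{i=1}^3q_i\cdot a_i$. Each $q_i$ is a fixed odd scalar symbol of radius at most $\frac14$. Each $a_i$ has radius at most $\frac34$, bounded norm and parity $(-1)^{J-1}$, and is $O(k^{J-1})$. Up to reordering the tensor factors,
$$a(|\xi|)\otimes\hat\xi^{\otimes J}=\sum_{i=1}^3\big[q_i(|\xi|)\hat\xi\otimes I\big]\,\big[a_i(|\xi|)\otimes\hat\xi^{\otimes(J-1)}\big].$$
The first bracket lies in $C\,\mathcal W(\frac14)$ by (4), and the second lies in $C\,\mathcal W(\frac34)$ by induction. Lemma 2 gives the claim, including the bounds on width and orders. ∎

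The construction uses no extra time, but it loses a constant factor in norm. For isometries, amplitude amplification [15] trades this factor for a constant factor in time.

**Lemma 7.** *Let $K$ be steerable of radius $t$.*

*(a) $K\in C_L\|K\|\,\mathcal W(t)$.*

*(b) If $K(\xi)^*K(\xi)=I$ for all real $\xi$, then $K\in\mathcal W(C_Lt)$.*

*In both cases the width is at most $C_Ld$ and the hidden orders are at most $3L$.*

*Proof.* (a) Since $Y^{jlJ}$ is a steerable homogeneous polynomial, $Y^{jlJ}(\omega)v=Q(\omega^{\otimes J}\otimes v)$ for a constant intertwiner $Q$. By Lemmas 1, 2 and 6, each term of (1) therefore lies in $C_L\|K\|\mathcal W(t)$. The number of terms depends only on $L$.

(b) Choose $m\ge1$, depending only on $L$, such that $\theta=\pi/(4m+2)$ satisfies $\sin\theta\le1/C_L$ for the constant in (a). Then $\sin\theta\,K=E_2^*UE_1$, with isometric $E_i$ and a wave $U$ of duration $t$. Set $A=E_2K$, and define $B$ by
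$$UE_1=\sin\theta\,A+\cos\theta\,B .$$
At each real $\xi$, both $A$ and $B$ are isometries, and $E_2^*B=0$. Consider
$$\mathcal R=U(2E_1E_1^*-I)U^*\,(I-2E_2E_2^*).$$
The last factor sends $A$ to $-A$ and fixes $B$. Using $(UE_1)^*A=\sin\theta\,I$ and $(UE_1)^*B=\cos\theta\,I$, we obtain
$$\mathcal R(\sin\alpha\,A+\cos\alpha\,B)=\sin(\alpha+2\theta)A+\cos(\alpha+2\theta)B .$$
Hence $E_2^*\mathcal R^mUE_1=K$. By the proof of Lemma 2, $\mathcal R^mU$ is a constant unitary intertwiner times a wave of duration $(2m+1)t$. ∎

### 4.4 Trading Depth for Norm

The nonlocal wave of Lemma 4 realizes $K$ without loss, and it is singular only at $\xi=0$. We will send high frequencies through this wave, and low frequencies through a local wave that reproduces $K$ to first order.

**Theorem 8.** *Let $K$ be steerable of radius $n$, and let $N\ge n$. Then*
$$K\in\big(1+C_Ln^2/N^2\big)\,\|K\|\;\mathcal W(N),$$
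*with width at most $C_Ld$ and hidden orders at most $3L+3$.*

*Proof.* Assume $\|K\|=1$. Take $W,E_i,h,u$ from Lemma 4, and let $\tilde u$ be the steerable extension of $u(n,\cdot)$. Then $K=E_2^*\tilde uE_1$ away from the origin.

*The local wave.* With the uniform probability measure on $S^2$, define
$$H(s,\xi)=3\int_{S^2}(\xi\cdot\omega)\,\tilde h(s,\omega)\,d\omega .$$
This is the projection of $\tilde h$ onto harmonics of degree one. It is Hermitian and steerable, and $\|H(s,\xi)\|\le\frac32|\xi|$. Let $U$ solve (2) with this generator up to time $n$. Then $U$ is unitary and has radius $\frac32n$. Put $K_0=E_2^*UE_1$.

The first-order term of $K$ at the origin is $i|\xi|\int_0^nE_2^*\tilde h(s,\hat\xi)E_1\,ds$. It is linear in $\xi$ because $K$ is smooth, so the projection leaves it unchanged. Thus $K$ and $K_0$ agree to first order. For a unitary evolution, the remainder after the first-order term has norm at most $\frac12(\int\|H\|ds)^2$. Applying this to both evolutions gives
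$$\|K(\xi)-K_0(\xi)\|\le2n^2|\xi|^2.\tag{5}$$

*The frequency splitter.* With $\nu=\sqrt{k^2+\pi^2/4}$, let
$$\alpha(k)=\frac\pi2\,\frac{\sin\nu}{\nu},\qquad\beta(k)=\cos\nu+ik\,\frac{\sin\nu}{\nu}.$$
These are symbols of radius 1 with $\alpha^2+|\beta|^2=1$ and $\beta(0)=0$. Put $m=2L+1$ and
$$\psi=\beta^m(\mathcal D)e_0,\qquad\chi=\big((\alpha\beta^j)(\mathcal D)e_0\big)_{0\le j<m}.$$
Both are steerable of radius $m$, and $\psi=O(|\xi|^m)$. Since $\alpha$ and $|\beta|$ are even,
$$|\chi(\xi)|^2=1-|\psi(\xi)|^2\le m\,\alpha(|\xi|)^2\le\frac{m\pi^2}{4|\xi|^2}.\tag{6}$$

*Recombination.* For $R\ge n$, consider the isometries
$$Z_0=\begin{pmatrix}\chi(R\xi)\otimes I\\\psi(R\xi)\otimes I\end{pmatrix},\qquad Z=\begin{pmatrix}\chi(R\xi)\otimes U(\xi)\\\psi(R\xi)\otimes\tilde u(\xi)\end{pmatrix}.$$
The lower block of $Z$ maps orders at most $L$ to orders at most $L+1$. Its profile is axial, has radius $mR+n$, and vanishes to order $2L+1$. By Lemma 1 it is a symbol of that radius, despite the singularity of $\tilde u$. So $Z_0$ and $Z$ are steerable isometries of radius at most $(m+2)R$. Lemmas 7(b) and 2 now give
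$$K':=E_2^*Z_0^*ZE_1=|\chi(R\xi)|^2K_0+|\psi(R\xi)|^2K\ \in\ \mathcal W(C_LR).$$
The difference $K-K'=|\chi(R\xi)|^2(K-K_0)$ has radius at most $C_LR$. By (5) and (6), its norm is at most $C_Ln^2/R^2$. We realize it by Lemma 7(a) and add it to $K'$ by convexity. This gives
$$K\in(1+C_Ln^2/R^2)\,\mathcal W(C_L'R).$$
If $N\ge C_L'n$, choose $R=N/C_L'$. Otherwise the claim follows from Lemma 7(a) after enlarging $C_L$.

Lemma 7 was used three times, on types with orders at most $L+1$ and dimension at most $C_Ld$. This gives the bounds on width and orders. ∎

### 4.5 From Waves to Layers

**Theorem 9.** *Let $\kappa$ be a real steerable kernel of radius $n$, and let $N\ge n$ be an integer. There are real steerable kernels $\kappa_1,\dots,\kappa_N$ of radius 1 such that*
$$\kappa\star f=\kappa_N\star(\cdots(\kappa_1\star f)),\qquad\prod_i\|\kappa_i\|\le\Big(1+C_L\frac{n^2}{N^2}\Big)\|\kappa\| .$$
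*All hidden layers have the same type, with at most $C_Ld$ channels and orders at most $3L+3$. The layers $\kappa_2,\dots,\kappa_{N-1}$ are orthogonal. One can achieve $\prod_i\|\kappa_i\|=\|\kappa\|$ in each of the following cases:*

1. *$L=1$, in which case $10d$ channels of scalar and vector fields suffice;*
2. *$\kappa$ is an isometry and $N\ge C_Ln$.*

*Proof.* Take the wave given by Theorem 8, Theorem 5 or Lemma 7(b), respectively. Regard its hidden type as a real representation of twice the dimension. Restrict the input to real fields and take the real part of the output. Cut $[0,N]$ into unit intervals, and absorb the intertwiners and the scalar factor into the first and last layers. ∎

If the support of $\kappa$ reaches radius $n$, no depth below $n$ is possible.

When $\kappa$ is integrable, the layers can be made smooth at the price of an arbitrarily small error. Convolve each layer with a smooth radial probability density of radius $\delta$, and shrink space by the factor $1+\delta$. No norm increases, and the composite converges to $\kappa$ in $L^1$ as $\delta\to0$.

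## 5 Lower Bound

We now compare with a much larger class of models. A *network of depth $N$* is a composition
$$\mathcal N=\sigma_N\circ(\lambda_N\star)\circ\cdots\circ\sigma_1\circ(\lambda_1\star)\circ\sigma_0 .$$
The $\lambda_i$ are arbitrary real kernels of radius 1, with any number of channels. The $\sigma_i$ are 1-Lipschitz maps applied pointwise to the feature vectors. This includes biases, ReLUs and the norm nonlinearity of [1].

The argument uses a random field that is stationary only inside a ball. A kernel of norm 1 can increase the energy density of such a field. We show that one large kernel can increase it by more than $N$ small kernels together.

### 5.1 A Low-Pass Filter

Write an element of $D^1\oplus D^2$ as $y=(v,T)$, where $T$ is a traceless symmetric matrix with the Frobenius norm. Let $\Omega_\xi v=\xi\times v$. Define a real symmetric matrix $p(\xi)$, quadratic in $\xi$, by
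$$y^Tp(\xi)y=|\xi\times v|^2+\tfrac12\big|[\Omega_\xi,T]\big|^2-2(\xi\times v)\cdot T\xi .$$
It is steerable. For $|\xi|=1$, decompose
$$T=\gamma(\xi\xi^T-I/3)+\xi w^T+w\xi^T+T_2,\qquad w\perp\xi,\quad T_2\xi=0 .$$
Then $|[\Omega_\xi,T]|^2=2|w|^2+4|T_2|^2$, so
$$y^Tp(\xi)y=|\xi\times v-w|^2+2|T_2|^2\ge0.\tag{7}$$

**Lemma 10.** *There is a functional $\Lambda(Q)=\sum_ic_i\,y_i^TQ(\xi_i)y_i$, given by a finite sum with real data, such that $\Lambda(p)<0$ and $\Lambda(A^*A)\ge0$ for every matrix $A(\xi)$ that is linear in $\xi$.*

*Proof.* Let $\xi_0=e_1$ and $y_0=(e_2,0)$. We claim that $\xi_0\otimes y_0$ lies in the span of the real tensors $\xi\otimes y$ with $p(\xi)y=0$. Suppose that a bilinear form $a(\xi;v)+b(\xi;T)$ vanishes on all these tensors. Extend $b$ to all symmetric matrices by $b(\xi;I)=0$.

By (7), the vectors $(\xi,0)$ and $(0,\xi\xi^T-|\xi|^2I/3)$ are null for $p(\xi)$. The first family gives $a(\xi;v)=z\cdot(\xi\times v)$ for some $z\in\mathbb R^3$. The second gives $b(\xi;\xi\xi^T)=0$ for all $\xi$. Differentiating this in a direction $w$ yields
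$$b(\xi;\xi w^T+w\xi^T)=-b(w;\xi\xi^T).$$
For orthonormal $\xi,w$, the vector $(w\times\xi,\ \xi w^T+w\xi^T)$ is also null. Hence $z\cdot w=b(w;\xi\xi^T)$. Summing over two vectors $\xi$ that complete $w$ to an orthonormal basis, we find
$$2\,z\cdot w=b(w;I-ww^T)=0 .$$
So $a=0$, which proves the claim.

Write $\xi_0\otimes y_0=\sum_{i=1}^m\xi_i\otimes y_i$ with $p(\xi_i)y_i=0$ for $i\ge1$, and set
$$\Lambda(Q)=m\sum_{i=1}^my_i^TQ(\xi_i)y_i-y_0^TQ(\xi_0)y_0 .$$
Then $\Lambda(p)=-1$. For linear $A$ we have $A(\xi_0)y_0=\sum_{i\ge1}A(\xi_i)y_i$, so $\Lambda(A^*A)\ge0$ by Cauchy–Schwarz. ∎

Let $\varphi$ be the symbol of a smooth radial probability density of radius $\frac14$. The function $\phi=1-(1-\varphi^2)^2$ is a Schwartz symbol of radius 1. It satisfies $0\le\phi\le1$ and $\phi=1+O(|\xi|^4)$. Choose $\mu>0$ with $\mu\,\phi(\xi)\|p(\xi)\|\le1$ everywhere, and put
$$K=\phi\,(I-\mu p),\qquad P=I-K^*K .$$
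The eigenvalues of $K$ lie in $[-1,1]$, and $K(0)=I$. Moreover $P=2\mu p+O(|\xi|^4)$ near the origin, and $0\le\operatorname{tr}P(\xi)\le C_P|\xi|^2$ everywhere.

Let $\kappa^{(n)}$ be the kernel with symbol $K(n\xi)$. It is real, smooth and steerable, of radius $n$ and norm 1.

### 5.2 Locally Stationary Fields

Let $B_R$ be the open ball of radius $R$, and let $F$ be a random field with $\mathbb E\|F\|^2_{L^2(B_R)}<\infty$. Call $F$ *locally stationary* if $F|_\Omega$ and $F(x+\cdot)|_\Omega$ have the same law whenever the open sets $\Omega$ and $x+\Omega$ lie in $B_R$. Its energy density $e(F)=\mathbb E|F(x)|^2$ is then constant almost everywhere.

Pointwise Lipschitz maps preserve local stationarity. A kernel of radius $r$ preserves it on $B_{R-r}$.

**Lemma 11.** *There is $c_0>0$ such that, for all $R>n$, some locally stationary field $F$ on $B_R$ satisfies*
$$e(\kappa^{(n)}\star F)\ge(1+c_0n^2/R^2)\,e(F)>0 .$$

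*Proof.* For a symbol $Q$, write $Q_j$ for its Taylor term of degree $j$ at the origin. Define
$$\ell(Q)=M\operatorname{tr}Q_0+\Lambda(Q_2)+\eta\int\varphi^2\operatorname{tr}Q\,d\xi .$$
For every $t>0$,
$$\ell(P(t\,\cdot))\le t^2\Big(2\mu\Lambda(p)+\eta\,C_P\int\varphi^2|\xi|^2d\xi\Big).$$
Fix $\eta>0$ so small that the bracket equals some $-c_1<0$. This does not depend on $M$.

Let $A$ be a row symbol of radius 1. Then $\varphi A$ has radius $\frac54$, so its derivatives of order at most two at the origin are bounded by $C\|\varphi A\|_{L^2}$. Since $\varphi(0)=1$, the same holds for $A$. We have $(A^*A)_2=A_1^*A_1+A_0^*A_2+A_2^*A_0$, so Lemma 10 gives
$$\ell(A^*A)\ge M|A_0|^2-C|A_0|\,\|\varphi A\|_{L^2}+\eta\|\varphi A\|_{L^2}^2 .$$
Fix $M$ so large that this is always nonnegative.

Define $\Gamma(x)$ by $\operatorname{tr}(X\Gamma(x))=\ell(Xe^{i\xi\cdot x})$ for all constant matrices $X$. It is smooth, even, real and symmetric. Taking $A=\sum_jy_j^Te^{i\xi\cdot x_j}$ with arbitrary $y_j$ and $x_j\in B_1$ shows that $\Gamma(x-x')$ is a covariance on $B_1$.

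Let $F$ be the centered Gaussian field on $B_R$ with covariance $\Gamma((x-x')/R)$. It is locally stationary, and $e(F)=\ell(I)>0$. Expanding the square gives
$$e(\kappa^{(n)}\star F)=\ell\big((K^*K)(\tfrac nR\,\cdot)\big)=\ell(I)-\ell\big(P(\tfrac nR\,\cdot)\big)\ge\ell(I)+c_1n^2/R^2 .$$
Take $c_0=c_1/\ell(I)$. ∎

**Lemma 12.** *There are absolute constants $C,R_0$ such that, for every $R\ge R_0$, every locally stationary $F$ on $B_R$ and every kernel $\lambda$ of radius 1,*
$$e(\lambda\star F)\le(1+C/R^2)\,\|\lambda\|^2e(F).$$

*Proof.* By mollifying $F$ and passing to the limit, we may assume that $F$ is smooth and that $\mathbb EF(x)F(x')^T=\Gamma(x-x')$ is smooth. Let $\pi$ be the kernel of $\lambda\star$ followed by its adjoint. It has radius 2 and norm $\|\lambda\|^2$. As a distributional pairing, $e(\lambda\star F)=\int\operatorname{tr}(\pi\Gamma)$.

Fix a real smooth function $\theta$ supported in $B_{1/2}$ with $\|\theta\|_{L^2}=1$. Let $\Theta$ be its autocorrelation, and put $\theta_R=R^{-3/2}\theta(\cdot/R)$. For any kernel $\pi'$ of radius 2,
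$$\int\operatorname{tr}\big(\pi'(x)\Gamma(x)\big)\Theta(x/R)\,dx=\mathbb E\big\langle\theta_RF,\ \pi'\star(\theta_RF)\big\rangle .$$
The right-hand side is at most $\|\pi'\|e(F)$ in absolute value. For large $R$, choose $\pi'=\pi/\Theta(\cdot/R)$, so that the left-hand side is $e(\lambda\star F)$.

Let $\zeta$ be a fixed smooth cutoff equal to 1 near $\overline B_2$. Then $\pi'=\pi+\zeta_R\pi$, where $\zeta_R=\zeta\cdot(1/\Theta(\cdot/R)-1)$. Since $\Theta$ is even and $\Theta(0)=1$, the function $\zeta_R$ and each of its derivatives are $O(R^{-2})$. Its Fourier transform therefore has $L^1$ norm $O(R^{-2})$. Hence $\|\pi'\|\le(1+C/R^2)\|\pi\|$. ∎

### 5.3 The Cost in Depth

**Theorem 13.** *There is $c>0$ with the following property. Let $n\le N\le cn^2$, and suppose that a network of depth $N$ satisfies*
$$\prod_i\|\lambda_i\|\le1+\varepsilon,\qquad\|\mathcal N(f)-\kappa^{(n)}\star f\|_{L^2}\le\varepsilon\|f\|_{L^2}\quad\text{for all }f\in L^2 .$$
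*Then $\varepsilon\ge c\,n^2/N^2$.*

*Proof.* The zero input produces a constant field in every layer, and $\mathcal N(0)=0$. Subtracting these constants changes neither $\mathcal N$ nor the kernels. So we may assume that $\sigma_i(0)=0$, and then no $\sigma_i$ increases the energy density.

Take $F$ from Lemma 11 with $R=3N$, and extend it by zero. Every hidden field is locally stationary on $B_{2N}$, as is $\kappa^{(n)}\star F$. The hypothesis implies $N\ge n\ge1/c$, so Lemma 12 applies when $c$ is small. It gives
$$\sqrt{e(\mathcal N(F))}\le(1+\varepsilon)(1+C/N^2)^{N/2}\sqrt{e(F)}\le(1+\varepsilon)(1+C'/N)\sqrt{e(F)} .$$
The triangle inequality in mean square on $B_{2N}$ gives
$$\sqrt{e(\kappa^{(n)}\star F)}\le\sqrt{e(\mathcal N(F))}+(3/2)^{3/2}\,\varepsilon\sqrt{e(F)} .$$
Combining these with Lemma 11, we obtain an absolute constant $c_2>0$ such that
$$1+c_2n^2/N^2\le(1+\varepsilon)(1+C'/N)+2\varepsilon .$$
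Finally, $N\le cn^2$ implies $C'/N\le C'c\,n^2/N^2$. For small $c$, this is at most both $1$ and $\frac12c_2n^2/N^2$. Thus $\varepsilon\ge\frac18c_2n^2/N^2$. ∎

Extending $\kappa^{(n)}$ by zero gives the same bound whenever the input and output types both contain orders 1 and 2. For these types, Theorem 9 is therefore sharp up to constants throughout $n\le N\le cn^2$.

Shallower networks can be padded with identity layers. Taking $\varepsilon=0$ thus shows that, for large $n$, computing $\kappa^{(n)}$ with non-expansive layers requires depth $\Omega(n^2)$.

## 6 Conclusion

Every compactly supported steerable convolution is a multiple of a block of a steerable wave. It can therefore be rebuilt exactly from small kernels, at minimal depth and bounded width. For scalar and vector fields this preserves the Lipschitz certificate. When orders one and two occur in both input and output, inflating the certificate by at most $1+\varepsilon$ takes worst-case depth $\Theta(n/\sqrt\varepsilon)$, for $n^{-2}\le\varepsilon\le1$.

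The results concern continuous fields and do not account for sampling on a voxel grid. We have not optimized the constants $C_L$, and the optimal inflation at depths beyond order $n^2$ remains open.

## References

1. M. Weiler, M. Geiger, M. Welling, W. Boomsma, T. Cohen. 3D Steerable CNNs: Learning rotationally equivariant features in volumetric data. *NeurIPS*, 2018.
2. D.-X. Zhou. Universality of deep convolutional neural networks. *Appl. Comput. Harmon. Anal.*, 2020.
3. J. He, L. Li, J. Xu. Approximation properties of deep ReLU CNNs. *Res. Math. Sci.*, 2022.
4. L. Rubel, W. Squires, B. Taylor. Irreducibility of certain entire functions with applications to harmonic analysis. *Ann. of Math.*, 1978.
5. D. Blecher, V. Paulsen. Explicit construction of universal operator algebras and applications to polynomial factorization. *Proc. AMS*, 1991.
6. V. Potapov. The multiplicative structure of J-contractive matrix functions. *Trudy Moskov. Mat. Obšč.*, 1955.
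7. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.
8. Q. Li, S. Haque, C. Anil, J. Lucas, R. Grosse, J.-H. Jacobsen. Preventing gradient attenuation in Lipschitz constrained convolutional networks. *NeurIPS*, 2019.
9. J. Su, W. Byeon, F. Huang. Scaling-up diverse orthogonal convolutional networks by a paraunitary framework. *ICML*, 2022.
10. W. Rudin. An extension theorem for positive-definite functions. *Duke Math. J.*, 1970.
11. J. Cheeger, M. Gromov, M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.*, 1982.
12. L. Ruthotto, E. Haber. Deep neural networks motivated by partial differential equations. *J. Math. Imaging Vis.*, 2020.
13. E. Jenner, M. Weiler. Steerable partial differential operators for equivariant neural networks. *ICLR*, 2022.
14. A. Childs, N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. *Quantum Inf. Comput.*, 2012.
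15. D. Berry, A. Childs, R. Cleve, R. Kothari, R. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. *STOC*, 2014.
16. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.
17. F. Terpstra. Die Darstellung biquadratischer Formen als Summen von Quadraten mit Anwendung auf die Variationsrechnung. *Math. Ann.*, 1939.
18. W. Rudin. The extension problem for positive-definite functions. *Illinois J. Math.*, 1963.
19. R. Brummelhuis. Sur les inégalités de Gårding pour les systèmes d'opérateurs pseudo-différentiels. *C. R. Acad. Sci. Paris*, 1992.
20. M. Charina, M. Putinar, C. Scheiderer, J. Stöckler. A real algebra perspective on multivariate tight wavelet frames. arXiv:1202.3596.
21. Y. Zhao, T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.
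22. K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, 2021.
23. F. Bach, A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. arXiv:2211.04889.
24. M. Rosenblum. Vectorial Toeplitz operators and the Fejér–Riesz theorem. *J. Math. Anal. Appl.*, 1968.
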